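# Optimal Batch Sampling by Clipping, and Its Hardness by Colouring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance of an unbiased batch estimate of a mean depends only on how often points, and pairs of points, enter the batch. Mariet, Robinson, Smith, Sra and Jegelka used this to show a) that importance sampling is optimal for independent draws and, once capped at one, minimizes the first-order term of the variance without replacement, and b) that recognizing valid pairwise counts is NP-hard. We give short, self-contained proofs of these results. Clipping the norms splits the capped objective into two terms with a common minimizer, so optimality and uniqueness follow from one identity. Hardness follows from a direct reduction from graph 3-colouring, which assumes nothing about marginal polytopes.

## 1. Introduction and related work

Stochastic gradient methods replace the mean of many vectors by a reweighted mean over a small random batch. For a batch of one point, the variance is smallest when points are drawn in proportion to their norms [9]. Mariet et al. [12] study larger batches. Their main result is the optimality of importance sampling, with and without replacement (their Propositions 4 and 5). They explain the restrictions in these statements by an NP-hardness result (their Corollary 3). This note asks: *how little is needed to prove these statements?*

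The longest argument in [12] concerns sampling without replacement. It uses two KKT analyses, an exchange argument and an iteration. The same optimization problem is solved by KKT conditions in [7] and recursively in [14]. The shortest proofs we know are by Duffield, Lund and Thorup [4, Section 3.1] and by Aronow and Lopatto [1, proof of Theorem 3]. The first puts a price on the sample size, solves a constrained scalar problem for each point, and tunes the price. The second verifies a tangent inequality separately for capped and uncapped points, then gets uniqueness from strict convexity. Our proof has the same threshold as theirs. We use it to rewrite the objective, so that the capped result becomes an immediate consequence of the uncapped one.

For hardness, [12] reduces from the problem with unrestricted subset size and cites the hardness of that problem. This is membership in the correlation polytope, which Pitowsky [13] proved hard by reduction from one-in-three satisfiability. Another route uses the ellipsoid method (see [3]).

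The work closest to our reduction is by Caprara et al. [2, Theorem 2.3]. They prove hardness for the correlation cone using matrices whose off-diagonal entries are 0 or 1, as ours are after scaling. Their starting point is fractional clique cover, whose hardness is itself a substantial theorem [11]. We need only ordinary 3-colouring.

The individual devices in our reduction are not new:
- Encoding a colouring by compatible vertex–colour pairs is standard.
- So is adding a root compatible with every item (see, e.g., [5]).
- Completing marginals with pairs, singletons and the empty set appears in Kaski, Mannila and Mohapatra [10, Lemma 17].
- Fixing the size with complementary items is the idea of [12, Lemma 2]. We verify that step directly.

**Contributions.** We reprove the results of [12] at full strength:
- The optimal marginals without replacement follow from one identity, with no multipliers, derivatives, iteration or separate uniqueness argument.
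- NP-hardness follows from one explicit list of sets and one average. The only result we import is the NP-completeness of deciding whether a graph is 3-colourable [6].
- For the variance formula and for independent draws, we record the classical arguments. The latter avoids the binomial sums of [12], but we claim no improvement on the textbook proofs of these two statements.

**Notation.** Let $\mathcal P_{n,k}$ be the distributions on multisets of size $k$ from $[n]$, and $\mathcal Q_{n,k}$ those that never repeat an item. We set $0/0=0$ and $t/0=+\infty$ for $t>0$.

## 2. Batch variance and its counts

Fix $x_1,\dots,x_n\in\mathbb R^d$ with mean $\mu$ and norms $a_i=\|x_i\|$. For a random batch $S\sim p$, let $c_i(S)$ be the multiplicity of $i$. Write $\bar c_i=\mathbb E[c_i(S)]$ and $\bar c_{ij}=\mathbb E[c_i(S)c_j(S)]$. The estimator, of Horvitz–Thompson type [8], is

$$\mu_p(S)=\frac1n\sum_i\frac{c_i(S)}{\bar c_i}\,x_i. \tag{1}$$

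We require $\bar c_i>0$ whenever $x_i\ne0$, and omit terms with $x_i=0$.

**Proposition 1** ([12, Proposition 1]). *The estimator (1) has mean $\mu$, and*

$$\mathbb E\|\mu_p(S)\|^2=\frac1{n^2}\sum_{i,j}\frac{\bar c_{ij}}{\bar c_i\bar c_j}\,x_i^\top x_j. \tag{2}$$

Both claims follow by linearity of expectation, applied to (1) and to its inner product with itself.

### 2.1 Recognizing the counts of a fixed-size distribution is NP-hard

To minimize (2) over the counts, one would need to know which counts come from a distribution.

**Theorem 2** ([12, Corollary 3]). *Given rational $[\bar c_i]_{i\in[2n]}$ and $[\bar c_{ij}]_{i,j\in[2n]}$, it is NP-hard to decide whether they are the counts of a distribution in $\mathcal Q_{2n,n}$. The same holds for $\mathcal P_{2n,n}$.*

The difficulty is that a reduction must specify every pairwise count without knowing a solution. We make a colouring appear only when a rare root item is sampled. Rotating the three colours makes the counts involving the root independent of the colouring. Batches without the root then raise all other counts to fixed values. The proof is in Appendix A.1.

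### 2.2 Independent draws with replacement

The problem becomes tractable when the draws are independent and identically distributed.

**Proposition 3** ([12, Proposition 4]). *Suppose $A=\sum_i a_i>0$, and let $S$ consist of $k$ independent draws from $(p_1,\dots,p_n)$. Then $\mathbb E\|\mu_p(S)\|^2$ is uniquely minimized by $p_i=a_i/A$.*

Both this result and the next rest on a familiar form of the Cauchy–Schwarz inequality.

**Lemma 4.** *Fix $q\in[0,\infty)^n$. Among nonnegative vectors $p$ with $\sum_ip_i=\sum_iq_i$, the sum $\sum_iq_i^2/p_i$ is uniquely minimized by $p=q$.*

### 2.3 Drawing without replacement

Let $1\le k\le n$ and $p_i=\Pr(i\in S)$. Keeping only the diagonal terms of (2), as in [12], gives the problem

$$\text{minimize}\quad F(p)=\sum_i\frac{a_i^2}{p_i}\qquad\text{subject to}\quad 0\le p_i\le1,\quad\sum_ip_i=k. \tag{3}$$

Order the points so that $a_1\le\dots\le a_n$. Let $\kappa$ be the largest integer in $[k]$ such that

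$$\kappa\,a_{n-k+\kappa}\le a_1+\dots+a_{n-k+\kappa}. \tag{4}$$

It exists because $1$ satisfies (4). Put $m=n-k+\kappa$ and $\tau=(a_1+\dots+a_m)/\kappa$.

**Theorem 5** ([12, Proposition 5]). *If $\tau>0$, the unique minimizer of (3) is the vector $q$ with $q_i=a_i/\tau$ for $i\le m$ and $q_i=1$ for $i>m$.*

The idea is to clip every norm at $\tau$. For the clipped norms, $q$ is ordinary importance sampling. The remaining cost comes only from points that $q$ already samples with certainty. Neither part can be improved.

Two details of the statement in [12] need comment.

- Its test for $\kappa$ is printed as a bound on all $n$ norms. The intended test, used in its proof, bounds the first $n-k+\kappa$ norms, and this is (4). Under the printed test, no $\kappa$ would exist for norms $(1,1,10)$ and $k=2$.
- Its formula divides by $\kappa\tau$, so it implicitly assumes $\tau>0$. Appendix A.3 also treats $\tau=0$.

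## 3. Conclusion

Both optimality results of [12] reduce to the inequality behind single-point importance sampling. Independent draws reduce to it by averaging, and the capped problem by clipping. The hardness result needs only the three rotations of a colouring.

For Theorem 5, the proofs in [1, 4] are already short. Our gain over them is the removal of the constrained point-by-point analysis. For Theorem 2, the gain is a complete elementary argument that avoids fractional colouring and the ellipsoid method. We have not made a line-by-line comparison with the reductions in [2, 13].

## Appendix A. Proofs

### A.1 Hardness from 3-colouring

**Theorem 2.** *It is NP-hard to decide whether given rational counts on $2n$ items come from a distribution in $\mathcal Q_{2n,n}$, and likewise for $\mathcal P_{2n,n}$.*

*Proof.* Let $G=(V,E)$ be a graph with $V\neq\emptyset$. Put $U=\{*\}\cup(V\times\mathbb Z_3)$ and $n=|U|=3|V|+1$. Say that distinct items $(v,s)$ and $(w,t)$ *conflict* if $v=w$, or if $vw\in E$ and $s=t$. The root $*$ conflicts with nothing. On $U$, prescribe $\bar c_{ii}=\bar c_i$ and

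$$\bar c_*=\frac3{n^2},\qquad \bar c_i=\frac1n\ \ (i\ne *),\qquad \bar c_{ij}=\begin{cases}0&\text{if } i,j\text{ conflict},\\ 1/n^2&\text{otherwise}\end{cases}\quad(i\ne j). \tag{5}$$

Add a twin $i'$ of each $i\in U$. For all $i,j\in U$, prescribe

$$\bar c_{i'}=1-\bar c_i,\qquad \bar c_{ij'}=\bar c_{j'i}=\bar c_i-\bar c_{ij},\qquad \bar c_{i'j'}=1-\bar c_i-\bar c_j+\bar c_{ij}. \tag{6}$$

These counts are computable in polynomial time. We show that a distribution in $\mathcal Q_{2n,n}$ realizes them if and only if $G$ is 3-colourable.

*From a distribution to a colouring.* Given $*\in S$, each of the $3|V|$ items of $V\times\mathbb Z_3$ lies in $S$ with probability $1/3$. Hence some batch of positive probability contains at least $|V|$ of them. This batch has no conflict, since conflicting pairs have probability zero. It therefore gives each vertex exactly one colour, and adjacent vertices get different colours.

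*From a colouring to a distribution.* Given a proper colouring $\chi:V\to\mathbb Z_3$, build a list of subsets of $U$ as follows.

1. List the three sets $\{*\}\cup\{(v,\chi(v)+r):v\in V\}$, for $r\in\mathbb Z_3$. They have no conflicts, and each item other than $*$ lies in exactly one of them.
2. Append, as a two-element set, every non-conflicting pair not yet contained in a listed set. None of these pairs contains $*$. Each non-conflicting pair now lies in exactly one set, and every set has at least two items. So each item lies in at most $n-1$ sets.
3. For each $i\ne*$, append copies of $\{i\}$ until $i$ lies in exactly $n$ sets. Every listed set contains an item other than $*$, so the list has at most $n(n-1)$ entries.
4. Append copies of $\emptyset$ until the list has $n^2$ entries.

A uniformly random entry $T$ has the counts (5). The batch $S=T\cup\{i':i\in U\setminus T\}$ has size $n$ and satisfies $c_{i'}(S)=1-c_i(S)$. Expanding products and taking expectations gives (6).

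Finally, the prescribed counts give $\mathbb E[c_\ell(S)(c_\ell(S)-1)]=0$ for all $2n$ items $\ell$. Any realization in $\mathcal P_{2n,n}$ therefore lies in $\mathcal Q_{2n,n}$, so the same reduction covers multisets. ∎

### A.2 Importance sampling for independent draws

**Lemma 4.** *For fixed $q\ge0$, among $p\ge0$ with the same sum, $\sum_iq_i^2/p_i$ is uniquely minimized by $p=q$.*

*Proof.* Summing the identity $q_i^2/p_i=2q_i-p_i+(p_i-q_i)^2/p_i$ gives

$$\sum_i\frac{q_i^2}{p_i}=\sum_iq_i+\sum_i\frac{(p_i-q_i)^2}{p_i}.$$

The last sum is nonnegative and vanishes exactly when $p=q$. ∎

**Proposition 3.** *For $k$ independent draws from $p$, and $A=\sum_ia_i>0$, the unique minimizer of $\mathbb E\|\mu_p(S)\|^2$ is $p_i=a_i/A$.*

*Proof.* Since $\bar c_i=kp_i$, the estimator is the average of $k$ independent copies of $x_I/(np_I)$, where $I\sim p$. Each copy has mean $\mu$, so

$$\mathbb E\|\mu_p(S)\|^2=\Big(1-\frac1k\Big)\|\mu\|^2+\frac{A^2}{kn^2}\sum_i\frac{(a_i/A)^2}{p_i}.$$

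Apply Lemma 4 with $q_i=a_i/A$. ∎

### A.3 Capped importance sampling by clipping

**Theorem 5.** *If $\tau>0$, the unique minimizer of (3) is the vector $q$ with $q_i=a_i/\tau$ for $i\le m$ and $q_i=1$ for $i>m$.*

*Proof.* The vector $q$ is feasible: (4) says that $a_m\le\tau$, and $\sum_iq_i=\kappa+n-m=k$. If $m<n$, then $\kappa+1$ fails (4), which reads $(\kappa+1)a_{m+1}>\kappa\tau+a_{m+1}$. Hence $a_i>\tau$ for all $i>m$. For every feasible $p$,

$$F(p)=\tau^2\sum_{i=1}^n\frac{q_i^2}{p_i}+\sum_{i>m}\frac{a_i^2-\tau^2}{p_i}.$$

By Lemma 4, $q$ is the unique minimizer of the first term. It also minimizes the second, because the numerators are positive and $p_i\le1=q_i$ for $i>m$. ∎

If $\tau=0$, the same check on $\kappa+1$ shows that $a_i>0$ exactly for $i>m$. Then $F(p)=\sum_{i>m}a_i^2/p_i$, and the minimizers are precisely the feasible vectors with $p_i=1$ for all $i>m$.
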